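# Nearly tight oracle approximation of min–max–min robust combinatorial optimization for every number of solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** In min–max–min robust optimization, $k$ solutions of a binary problem with $n$ variables are prepared in advance, and the cheapest one is used once the costs are known. Suppose that the feasible set and a compact convex uncertainty set are given by linear optimization oracles. Buchheim and Kurtz showed that the problem can then be solved to any accuracy in polynomial time if $k\ge n+1$. We extend their theorem to every $k\le n+1$, with a nearly optimal loss. For nonnegative costs, we prove that the best approximation ratio of a randomized oracle-polynomial algorithm is

$$\min\left\{\frac{n+1}{k},\ \sqrt{\frac{n+1}{\min\{k,\log n\}}}\right\}$$

up to a factor $O((\log\log n)^4)$. For fixed $k$ and for $k\ge\sqrt{n\log n}$, a deterministic algorithm is optimal up to a constant factor. The upper bounds extend to costs of arbitrary sign if objective values are measured from a baseline given by componentwise lower bounds on the costs. The lower bounds count oracle calls and need no complexity assumption.

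**Keywords** Robust optimization · $k$-Adaptability · Approximation algorithms · Oracle complexity

**Mathematics Subject Classification** 90C27 · 90C47 · 68W25

## 1 Introduction

Robust optimization, which goes back to Soyster [18], judges a decision by its worst outcome over a set of scenarios. Its combinatorial branch [14] starts from a certain problem

$$\min_{x\in X}\ c^\top x \tag{M}$$

with $\emptyset\neq X\subseteq\{0,1\}^n$ and from an uncertainty set $U\subseteq\mathbb R^{n+1}$. The classical robust counterpart is

$$\min_{x\in X}\ \max_{(c,c_0)\in U}\ c^\top x+c_0. \tag{M$^2$}$$

This model can be very conservative. It is also much harder than (M): solving it may take exponentially many calls to an oracle for (M) [4].

The $k$-adaptability approach of Bertsimas and Caramanis [2], developed for binary programs by Hanasusanto et al. [10], keeps several solutions ready. Buchheim and Kurtz [5] studied its version without first-stage variables,

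$$\min_{x^{(1)},\dots,x^{(k)}\in X}\ \max_{(c,c_0)\in U}\ \min_{i=1,\dots,k}\ c^\top x^{(i)}+c_0. \tag{M$^3$}$$

Their main theorem concerns bounded convex sets $U$ with a weak optimization oracle. It states that (M³) can be solved to any accuracy in oracle-polynomial time if $k\ge n+1$. They also proved NP-hardness for fixed $k$. For $k\le n$, they proposed to solve the problem for $n+1$ solutions and keep the $k$ solutions of largest weight.

The closest subsequent work is due to Kurtz [15], who analyzed this truncation and asked for the complexity of (M³) at intermediate values of $k$. He bounded the additive error by $(n-k)/(k+1)$ times a factor depending on the costs and on the cardinalities of the solutions, and he derived problem-specific multiplicative guarantees. In [16], he obtained bounds in terms of the dimension of the uncertainty. For budgeted uncertainty and small $k$, exact algorithms are given in [6, 20]. For $k=1$, approximation results include the black-box reductions of Elbassioni [7] and a square-root ratio, up to logarithms, for shortest paths with explicitly listed scenarios [13]. We are not aware of a published result that determines the approximability of (M³) for general convex $U$.

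In this paper, we remove the assumption $k\ge n+1$ from the main theorem of [5] and determine almost exactly what this costs in the same oracle model. For nonnegative costs and oracle-polynomial algorithms, our results are as follows.

| Number of solutions | Ratio achieved | Lower bound |
|---|---|---|
| $k$ fixed | $4+3\sqrt{n+1}$ | $\Omega(\sqrt n)$ |
| $k\le\log n$ | $O(\sqrt{n/k}\,\log^4(2k))$ | $\Omega(\sqrt{n/k})$ |
| $\log n\le k\le\sqrt{n\log n}$ | $O(\sqrt{n/\log n}\,(\log\log n)^4)$ | $\Omega(\sqrt{n/\log n})$ |
| $\sqrt{n\log n}\le k\le n+1$ | $(n+1)/k$ | $\Omega(n/k)$ |

The algorithms in the two middle rows are randomized, and all lower bounds hold for randomized algorithms. For costs of arbitrary sign, the upper bounds hold relative to a baseline defined in Sect. 2. In that form, the case $k=n+1$ is the theorem of [5].

The ratio $(n+1)/k$ is a simple observation about truncation, and truncation cannot do better than order $n/k$ (Example 1). Our main contribution is in the first three rows, where the improvement over truncation reaches a factor of order $\sqrt n$. The gap in the middle rows, of at most $O((\log\log n)^4)$, remains open.

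We use several ideas from other settings. Discarding expensive variables before rounding a relaxation is standard; see, e.g., [13]. Svitkina and Fleischer [19] obtained ratios of order $\sqrt{n/\log n}$ for submodular problems by exploiting samples with an unusually large overlap with the optimum. Our objective is not submodular, and we use such samples to adjust prices in the relaxation instead. This adjustment is modeled on multiplicative weights [1], and its analysis uses the stability of regularized optimizers, as in [3]. The lower bounds adapt the hidden-set construction of [8, 19] and the polynomial set systems of [17].

## 2 Preliminaries

Let $n\ge4$, $N:=n+1$ and $1\le k\le N$. Larger values of $k$ do not change the optimal value [5]. We append an entry $1$ to every solution and write $c$ for $(c,c_0)$, so that $X\subseteq\{0,1\}^N$ and costs read $c^\top x$. We write $z(E):=\sum_{j\in E}z_j$ and $t^+:=\max\{t,0\}$, and $\log$ denotes the binary logarithm.

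We use the model of [5]. The set $X$ is given by an oracle for (M). The set $U$ is non-empty, compact, convex and contained in a ball of known radius $M$ around the origin. Given a rational direction and $\delta>0$, its oracle returns a rational point of $U$, of polynomial encoding length, that maximizes this direction up to $\delta$. We only query directions with a nonnegative last entry. By scaling and boundedness, these reduce to the directions $(x,1)$ allowed in [5].

For a list $S=(x^{(1)},\dots,x^{(k)})$ of solutions, let

$$\operatorname{val}(S):=\max_{c\in U}\ \min_{i}\ c^\top x^{(i)},$$

and let $\operatorname{opt}$ be the optimal value of (M³). The input also contains a rational vector $b$ with $c\ge b$ for all $c\in U$; one can always take $b=-M\mathbf 1$. With the *baseline* $\ell:=\min_{x\in X}b^\top x$, we say that an algorithm has *ratio* $\rho\ge1$ if, given a rational $\varepsilon\in(0,1)$, it returns a list $S$ of $k$ solutions with

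$$\operatorname{val}(S)-\ell\ \le\ \rho\,(\operatorname{opt}-\ell)+\varepsilon. \tag{1}$$

A randomized algorithm has to achieve (1) with probability at least $2/3$. For nonnegative costs and $b=0$, this is the usual multiplicative guarantee up to the accuracy $\varepsilon$. For $\rho=1$, it means $\varepsilon$-optimality, whatever $b$ is. *Oracle-polynomial* means polynomial in $n$ and the encoding lengths of $M$, $b$ and $\varepsilon$.

Subtracting $\ell$ from the last entry of $b$ and of all scenarios, we assume $\ell=0$ from now on. Define

$$D:=U-b\subseteq\mathbb R^N_+,\qquad g(z):=\max_{d\in D}d^\top z,\qquad f(z):=\max_{c\in U}c^\top z=b^\top z+g(z),$$

and let $\gamma_j:=\max_{d\in D}d_j$. Both $b^\top z$ and $g(z)$ are nonnegative on the cone generated by $X$. As in [5, 10], the minimax theorem gives

$$\operatorname{val}(S)=\min_{z\in\operatorname{conv}(S)}f(z). \tag{2}$$

We use the main theorem of [5] in the following form.

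**Theorem 1** [5, 9] *Let $F:\mathbb R^n\times\{1\}\to\mathbb R$ be convex with a known Lipschitz constant $K$. Assume that $F$ can be evaluated to any accuracy in time polynomial in the encoding lengths of the point and the accuracy. Given the oracle for $X$ and a rational $\delta>0$, one can compute a rational convex combination of at most $N$ solutions that minimizes $F$ over $\operatorname{conv}(X)$ up to $\delta$. The running time is polynomial in $n$ and the encoding lengths of $K$ and $\delta$.*

Theorem 3 of [5] is stated for $F=f$, but its proof uses only the listed properties. Its assumption of full dimension is removed by computing the affine hull of $X$ [9, Sect. 6.5] and eliminating dependent coordinates.

By (2), Theorem 1 also lets us evaluate any given list to any accuracy. Moreover, large penalties turn the oracle for $X$ into an oracle for any subset obtained by fixing variables to zero, and they detect whether this subset is empty.

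*Example 1* Let $X$ consist of the $n$ unit vectors. Let $U$ be given by $c\ge0$, $c_1+\dots+c_{n-1}=1$, $c_n=2/(n-1)$ and $c_0=0$. The unique minimizer of $f$ over $\operatorname{conv}(X)$ is the mean of the first $n-1$ unit vectors. Any $k\le n-1$ of them have value $1/k$, while the last unit vector alone has value $2/(n-1)$. Hence every method that selects its solutions from an optimal convex combination, including the algorithm of [5, 15], has ratio at least $(n-1)/(2k)$.

We therefore have to modify the relaxation. The next lemma shows that expensive variables can be excluded.

**Lemma 1** *There is a point $y\in\operatorname{conv}(X)$ with $f(y)\le2\operatorname{opt}$ such that $y_j>0$ implies $y_j\ge1/(2k)$ and $\gamma_j\le2k\operatorname{opt}$.*

*Proof* By (2), some convex combination $y^*=\sum_{i=1}^k\lambda_ix^{(i)}$ has $f(y^*)=\operatorname{opt}$. Delete the terms with $\lambda_i<1/(2k)$ and rescale the others to a convex combination $y$. The scaling factor lies in $[1,2]$, and all solutions have nonnegative cost in every scenario. Thus $f(y)\le2\operatorname{opt}$. If $y_j>0$, then both $y_j$ and $y^*_j$ are at least $1/(2k)$, and $\gamma_jy^*_j\le g(y^*)\le\operatorname{opt}$. □

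## 3 Approximation for arbitrary $k$

We begin with a deterministic algorithm in Sect. 3.1. The randomized algorithm, which needs most of the work, follows in Sect. 3.2.

### 3.1 Deterministic rounding

**Theorem 2** *For all $1\le k\le N$, Problem (M³) admits a deterministic oracle-polynomial algorithm with ratio $\min\{N/k,\ 4+3\sqrt N\}$ in the sense of (1).*

The proof rests on a rounding lemma.

**Lemma 2** *Let $z$ be an explicitly given rational convex combination of solutions, and assume $\gamma_j\le\Gamma$ whenever $z_j>0$. In polynomial time, one can compute a list $S$ of $k$ solutions with*

$$\operatorname{val}(S)\le2f(z)+\sqrt{2\Gamma f(z)N/k}.$$

*Proof* Draw $k$ solutions independently according to the given coefficients, and let $\bar x$ be their mean. The quantity

$$\chi:=\sum_{j:\,z_j>0}\frac{(\bar x_j-z_j)^2}{z_j}$$

has expectation at most $N/k$. Hence $k\chi/N+b^\top\bar x/b^\top z$ has expectation at most $2$. If $b^\top z=0$, we omit the second term, as then $b^\top\bar x=0$.

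This expression is quadratic in $\bar x$, so its conditional expectations can be computed exactly. Fixing the draws one at a time, we find a list with $\chi\le2N/k$ and $b^\top\bar x\le2b^\top z$. For every $d\in D$, the Cauchy–Schwarz inequality yields

$$d^\top(\bar x-z)\le\Big(\chi\sum_jd_j^2z_j\Big)^{1/2}\le\sqrt{2\Gamma g(z)N/k}.$$

The claim follows from $\operatorname{val}(S)\le b^\top\bar x+g(\bar x)$. □

*Proof (of Theorem 2)* Let $\delta:=\varepsilon/(8N)$ and $v:=\operatorname{opt}+\delta$. First minimize $f$ over $\operatorname{conv}(X)$ up to $\delta$ and keep the $k$ solutions of largest weight. Their total weight is at least $k/N$. Rescaling as in Lemma 1 shows that this list has value at most $vN/k$.

Next compute numbers $\tilde\gamma_j\in[\gamma_j,\gamma_j+\delta]$. For each $\Gamma\in\{\tilde\gamma_1,\dots,\tilde\gamma_N\}$, fix all variables with $\tilde\gamma_j>\Gamma$ to zero. If solutions remain, minimize $f$ over their convex hull up to $\delta$ and apply Lemma 2 to the result $z$.

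Let $y$ be as in Lemma 1. For $\Gamma=\max\{\tilde\gamma_j\mid y_j>0\}$, the point $y$ stays feasible, so that $f(z)\le2v$ and $\Gamma\le2kv$. The corresponding list has value at most $(4+\sqrt{8N})v$. We return a list that is best among all these candidates up to $\delta$. The additive error is at most $(5+3\sqrt N)\delta\le\varepsilon$. □

### 3.2 Randomized rounding with prices

**Theorem 3** *For all integers $1\le h\le k\le N$, Problem (M³) admits a randomized algorithm with ratio*

$$O\big(\sqrt{N/h}\ \log^4(2h)\big)$$

*in the sense of (1). Its running time is $2^h$ times an oracle-polynomial factor.*

The constants in this section are absolute. They are large, and we do not optimize them. Let $P:=k\cdot\operatorname{conv}(X)$. In the final proof, we will use scaling and Lemma 1 to arrange the following two conditions, which we assume until then.

- **(N1)** We have $\gamma_j\le1$ for every $j$ such that $x_j=1$ for some $x\in X$.
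- **(N2)** There is a point $Y\in P$ with $f(Y)\le1$ whose nonzero entries are at least $1/2$.

The algorithm does not know $Y$. It computes a point $W\in P$ and samples $k$ solutions with expected sum $W$. If the sample tends to be expensive, the algorithm changes the prices of some variables. With a small but controlled probability, this change decreases a potential that compares $Y$ with the current optimum.

Let $r\ge1$ be a power of two and put

$$L:=6+\log r,\qquad \eta:=2^{-L}=\frac1{64r},\qquad s:=\Big\lceil\sqrt{N/r}\Big\rceil,\qquad p:=\Big\lfloor\frac{k}{2^{19}L^5}\Big\rfloor.$$

We assume $k\ge2^{36}rL^5$. Then

$$\frac{\eta N}{s}\le\frac s{64},\qquad p\ge\frac{1280}{\eta},\qquad 2^{-20}L^{-5}\le\frac pk\le2^{-19}L^{-5}. \tag{3}$$

A list $S$ of $k$ solutions is *good* if $\operatorname{val}(S)\le24Ls/k$. We will use the set of levels $A:=\{2^{-i}/s\mid i=1,\dots,L\}$. The intervals $(w,2w]$ with $w\in A$ partition $(\eta/s,1/s]$.

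**Prices.** Let $T:=1280rL^2+1$ and $\Lambda:=4rs+TkN+1$. For a price vector $\pi\in\mathbb Z^N$, define the convex function

$$F_\pi(W):=\Lambda\,(f(W)-1)^++\sum_{j=1}^N\sum_{i=-1}^{L+1}\Big(\frac{2^{-i}}s-W_j\Big)^++\pi^\top W$$

and the potential $\Delta(\pi):=F_\pi(Y)-\min_PF_\pi\ge0$. On $P$, the double sum lies between $0$ and $4N/s\le4rs$. In particular, $\Delta(0)\le4rs$.

**Charges.** Let $\mu$ be a distribution on $X$, and put

$$W:=k\,\mathbb E_{x\sim\mu}[x],\qquad J:=\{j\mid\eta/s<W_j\le1/s\}.$$

A *charge* of a list $(x^{(i)})_i$ of any length is a matrix $u=(u_{ij})$, with columns $j\in J$, such that

$$0\le u_{ij}\le x^{(i)}_j,\qquad \sum_{j\in J}u_{ij}\le\frac sk,\qquad \sum_iu_{ij}\le d_j \tag{4}$$

for all $i$ and $j$ and for one common $d\in D$. The charges of a list form a non-empty compact convex set. Define

$$H(u):=\sum_{i,j}\psi(u_{ij}),\qquad \psi(t):=t\Big(L+\ln\frac2{t+\eta}\Big).$$

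For $t\in[0,1]$, we have

$$Lt\le\psi(t)\le2Lt,\qquad \psi'(t)\le2L,\qquad -\frac2\eta\le\psi''(t)\le-\frac1{t+\eta}. \tag{5}$$

Thus every list $S$ has a unique charge $u(S)$ maximizing $H$. By uniqueness, permuting the list permutes the rows of $u(S)$.

For a fixed list $B$, let $(S,B)$ denote the concatenation and set

$$a^B_j:=\mathbb E_{S\sim\mu^k}\Big[\sum_{i=1}^ku_{ij}(S,B)\Big]\qquad(j\in J).$$

If $B$ is empty, we simply write $a$. An estimate $\hat a^B$ is *accurate* if $\|\hat a^B-a^B\|_\infty\le\eta/(8s)$. This error is at most $\alpha/8$ for every $\alpha\in A$.

---

**Algorithm 1** Sampling with price updates

**Input:** an instance satisfying (N1), integers $k$ and $r$

**Output:** $T$ lists of $k$ solutions each

Set $\pi:=0$ and perform $T$ rounds of the following steps.

1. Using Theorem 1, compute a distribution $\mu$ on at most $N$ solutions such that $W=k\,\mathbb E_\mu[x]$ minimizes $F_\pi$ over $P$ up to $\eta^2/(32ks^2)$.
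2. Draw a list $S\sim\mu^k$ and output it.
3. Compute an estimate $\hat a$. Choose $w,\alpha\in A$ with $\alpha\le w$ maximizing $\alpha|E|$, where $E:=\{j\in J\mid w<W_j\le2w,\ \hat a_j\ge7\alpha/8\}$.
4. Draw $B\sim\mu^p$, compute an estimate $\hat a^B$, and set $E':=\{j\in E\mid\hat a^B_j\ge3\alpha/8\}$.
5. Replace $\pi$ by $\pi-\mathbf 1_E$ or by $\pi+\mathbf 1_{E'}$, each with probability $1/2$.

---

The analysis consists of five lemmas. The first provides the estimates in Steps 3 and 4.

**Lemma 3** *Under (N1), for every list $B$ of length at most $p$, an estimate of $a^B$ that is accurate with probability at least $1/2$ can be computed in oracle-polynomial time.*

*Proof* By (N1), the column sums of a charge lie in $[0,1]$. By Hoeffding's inequality [11], polynomially many samples $S$ therefore suffice, provided that we can approximate $u^*:=u(S,B)$ to any inverse polynomial precision.

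To do so, let $K$ be a parameter and maximize the concave function

$$H(u)-K\|\nu\|_2^2,\qquad \nu_j:=\Big(\sum_iu_{ij}-d_j\Big)^+\quad(j\in J),$$

over all $d\in D$ and all $u$ satisfying the first two conditions of (4). Only the entries $d_j\in[0,1]$ with $j\in J$ matter. So the diameter of the domain and, by (5), the Lipschitz constant of the gradient are polynomial in $N$ and $K$.

After $t$ steps, the Frank–Wolfe method with approximate linear optimization has error $O(1/t)$ times this Lipschitz constant times the squared diameter [12, Theorem 1]. It thus reaches error $1/K$ in a number of steps polynomial in $N$ and $K$.

Decreasing entries of the resulting matrix by a total of $\|\nu\|_1$ gives a charge $u'$. By (5),

$$H(u')\ge H(u^*)-\frac1K+K\|\nu\|_2^2-2L\sqrt N\,\|\nu\|_2\ge H(u^*)-\frac{1+L^2N}K.$$

Since $\psi''\le-1/2$, it follows that $\|u'-u^*\|_2^2\le4(1+L^2N)/K$. A polynomially large $K$ gives the required precision. □

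The next lemma describes the effect of a price update.

**Lemma 4** *In every round, $f(W)\le2$. Moreover, if $w\in A$ and $G\subseteq\{j\mid w<W_j\le2w\}$, then*

$$\Delta(\pi-\mathbf 1_G)\le\Delta(\pi)-Y(G)+4w|G|+\frac w{16},$$

$$\Delta(\pi+\mathbf 1_G)\le\Delta(\pi)+Y(G)-\frac{w|G|}2+\frac w{16}.$$

*Proof* We have $\|\pi\|_\infty\le T$ and $P\subseteq[0,k]^N$. Hence $F_\pi(W)\le F_\pi(Y)+1$ implies $\Lambda(f(W)-1)^+\le4rs+TkN+1=\Lambda$, which is the first claim.

Let $F^*:=\min_PF_\pi$ and define

$$R(V):=\sum_{j\in G}\big[(w/2-V_j)^++(V_j-4w)^+\big].$$

Both $w/2$ and $4w$ are breakpoints in the definition of $F_\pi$, and $(4w-t)^+-(t-4w)^+$ is affine in $t$. Thus $F_\pi-R$ is convex.

Let $V\in P$ and $\lambda:=w/(2k)$. The point $(1-\lambda)W+\lambda V$ differs from $W$ by at most $w/2$ in every entry, so $R$ vanishes at both points. By convexity and Step 1,

$$F^*\le(1-\lambda)\Big(F^*+\frac{\eta^2}{32ks^2}\Big)+\lambda\big(F_\pi(V)-R(V)\big).$$

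As $w\ge\eta/s$, this gives $F_\pi(V)\ge F^*+R(V)-w/16$. We have both $R(V)\ge V(G)-4w|G|$ and $R(V)\ge w|G|/2-V(G)$. Therefore

$$\min_PF_{\pi-\mathbf 1_G}\ge F^*-4w|G|-\frac w{16},\qquad \min_PF_{\pi+\mathbf 1_G}\ge F^*+\frac{w|G|}2-\frac w{16}.$$

The claims follow from $F_{\pi\pm\mathbf 1_G}(Y)=F_\pi(Y)\pm Y(G)$. □

If sampling tends to fail, the variables in $J$ must carry a large charge.

**Lemma 5** *If in some round $S\sim\mu^k$ is good with probability less than $1/4$, then $a(J)\ge s/8$.*

*Proof* Let $Z$ be the sum of the members of $S$, so that $Z_j$ is binomial with mean $W_j$. For $t:=L\max\{1,sW_j\}$, the Chernoff bound and $L\ge6$ give

$$\Pr[Z_j\ge t]\le(eW_j/t)^t\le(2s)^{-L}\le\eta/s^2.$$

By (3), with probability at least $63/64$ we thus have

$$Z_j\le L\max\{1,sW_j\}\quad\text{for all }j. \tag{6}$$

Let $J_0:=\{j\mid W_j\le\eta/s\}$. The random variable $b^\top Z+Z(J_0)$ is nonnegative. By Lemma 4 and (3), its mean is at most $2+s/64\le3s$. So it is at most $24s$ with probability at least $7/8$. Consequently, with probability at least $1/2$, this bound and (6) hold and $S$ is not good.

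Fix such a list $S$. There is a scenario $c=b+d$ with $c^\top x^{(i)}>24Ls/k$ for all $i$. The numbers

$$c^\top x^{(i)}-\sum_{j\in J}d_jx^{(i)}_j\qquad(i=1,\dots,k)$$

are nonnegative. By (N1) and (6), their sum is at most

$$b^\top Z+Z(J_0)+Ls\,g(W)\le24s+2Ls\le6Ls.$$

Hence at least $k/2$ of them are at most $12Ls/k$. For each such $i$, the row $(d_jx^{(i)}_j/L)_{j\in J}$ has sum at least $s/k$. Scale these rows down to sum exactly $s/k$ and set all other rows to zero. Since $Z_j\le L$ on $J$, the result is a charge, and its entries sum to at least $s/2$.

By (5), we obtain $H(u(S))\ge Ls/2$, so the entries of $u(S)$ sum to at least $s/4$. Taking expectations proves the lemma. □

Appending a short list hardly changes the expected charges. This holds for every list, which will allow us to condition on rare events.

**Lemma 6** *For every list $B$ of length $p$, we have $\|a-a^B\|_1\le s/(160L^2)$.*

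*Proof* Fix a list $S$ of length $k$ with sum $Z$. Let $u:=u(S)$, and let $u'$ consist of the first $k$ rows of $u(S,B)$. Then $u'$ is a charge of $S$. Extending $u$ by zero rows gives a charge of $(S,B)$, and the last $p$ rows of $u(S,B)$ contribute at most $2Lps/k$ to $H$. Hence $H(u)-H(u')\le2Lps/k$.

On the other hand, the optimality of $u$, Taylor's formula and (5) imply

$$H(u)-H(u')\ge\frac12\sum_{i,j}\frac{(u_{ij}-u'_{ij})^2}{u_{ij}+u'_{ij}+\eta}.$$

Both matrices vanish outside the $Z(J)$ positions with $x^{(i)}_j=1$, and the entries of each sum to at most $s$. The Cauchy–Schwarz inequality on these positions gives

$$\Big(\sum_{i,j}|u_{ij}-u'_{ij}|\Big)^2\le\frac{4Lps}k\,\big(2s+\eta Z(J)\big).$$

We have $\mathbb E[\eta Z(J)]\le\eta N/s\le s$. By Jensen's inequality and (3),

$$\|a-a^B\|_1^2\le\frac{12Ls^2p}k\le\Big(\frac s{160L^2}\Big)^2.$$

□

The last lemma is the core of the proof. It shows that the exponent in the success probability of a round is at most proportional to the progress made. Let $\sigma:=s/(320L^2)$.

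**Lemma 7** *There is an absolute constant $C$ with the following property. Consider a round in which $S\sim\mu^k$ is good with probability less than $1/4$. Condition on an accurate estimate $\hat a$, and let $\kappa:=w/\alpha\in\{1,2,4,\dots\}$ for the pair chosen in Step 3. Then, with probability at least $2^{-CL\kappa}$, the round decreases $\Delta$ by at least $\kappa\sigma$.*

*Proof* By (4), we have $a_j\le W_j$. The indices with $a_j\le\eta/s$ contribute at most $s/64$ to $a(J)$. By Lemma 5, the others contribute at least $s/10$. They fall into at most $L^2$ classes of the form

$$\{j\mid w'<W_j\le2w',\ \alpha'<a_j\le2\alpha'\},\qquad w',\alpha'\in A,\quad\alpha'\le w'.$$

For some class, $2\alpha'$ times its cardinality is at least $s/(10L^2)$. Since $\hat a$ is accurate, this class is contained in the set that Step 3 associates with $(w',\alpha')$. The chosen pair therefore satisfies

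$$\alpha|E|\ge\frac s{20L^2}. \tag{7}$$

In particular, $E\ne\emptyset$ and $w|E|/16\ge\kappa\sigma$. So it suffices to obtain a decrease of $w|E|/16$.

If $Y(E)\ge5w|E|$, the update $\pi-\mathbf 1_E$ achieves this by Lemma 4, and it is chosen with probability $1/2$. From now on, assume $Y(E)<5w|E|$.

Call a solution $x$ *marked* if $x_j=1$ for some $j\in E$ with $Y_j>0$. Let $q$ be the probability that $x\sim\mu$ is marked. By (N2), there are at most $2Y(E)$ such indices $j$, and each has $\Pr[x_j=1]\le2w/k$. Thus $kq\le20w^2|E|$. Using $\kappa\le1/\eta$ and (3), we get

$$m:=\Big\lfloor\frac{64kq}{\alpha w|E|}\Big\rfloor\le1280\kappa\le p.$$

Let $\mathcal M$ be the event that at least $m$ members of $B$ are marked. If $m=0$, it is certain. Otherwise, consider $m$ disjoint groups of $\lfloor p/m\rfloor\ge p/(2m)$ positions in $B$. Independently, each contains a marked solution with probability at least $1-e^{-pq/(2m)}$. By (3), (7) and $w\ge\eta/s$,

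$$\frac{pq}{2m}\ge\frac pk\cdot\frac{\alpha w|E|}{128}\ge\frac{\eta}{2^{20}\cdot2560\,L^7}=2^{-O(L)}.$$

In both cases, $\Pr[\mathcal M]\ge2^{-O(L\kappa)}$.

Now let $S\sim\mu^k$ be independent of $B$, and define

$$\xi_i:=\sum_{j\in E}Y_j\,u_{ij}(S,B)\qquad(i=1,\dots,k+p).$$

These numbers are nonnegative and vanish at unmarked positions. By (4) and (N2), their sum is at most $g(Y)\le1$.

Condition on the set of marked positions of $(S,B)$, and assume that $\mathcal M$ holds. The marked members are then independent and identically distributed, and they are independent of the unmarked ones. Since permuting the list permutes the rows of its optimal charge, all marked positions have the same conditional expectation of $\xi_i$. If one of these positions lies in $S$, there are at least $m+1$ of them, so this expectation is at most $1/(m+1)$.

Each position of $S$ is marked with probability $q$, independently of $\mathcal M$. Hence

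$$\mathbb E\Big[\sum_{j\in E}Y_ja^B_j\ \Big|\ \mathcal M\Big]=\mathbb E\Big[\sum_{i=1}^k\xi_i\ \Big|\ \mathcal M\Big]\le\frac{kq}{m+1}\le\frac{\alpha w|E|}{64}.$$

By Markov's inequality and Lemma 3, the following three events occur together with probability at least $\Pr[\mathcal M]/8$: the inequality

$$\sum_{j\in E}Y_ja^B_j\le\frac{\alpha w|E|}{32} \tag{8}$$

holds, the estimate $\hat a^B$ is accurate, and Step 5 chooses $\pi+\mathbf 1_{E'}$. Assume that they do.

For $j\in E'$, we have $a^B_j\ge\alpha/4$, so (8) gives $Y(E')\le w|E|/8$. For $j\in E\setminus E'$, we have $a_j\ge3\alpha/4$ and $a^B_j\le\alpha/2$. Lemma 6 and (7) then give

$$\frac\alpha4\,|E\setminus E'|\le\frac s{160L^2}\le\frac{\alpha|E|}8,$$

so that $|E'|\ge|E|/2$. By Lemma 4 with $G=E'$, the potential decreases by at least

$$\frac{w|E|}4-\frac{w|E|}8-\frac w{16}\ge\frac{w|E|}{16}.$$

□

*Proof (of Theorem 3)* We first assume (N1) and (N2) and prove the following claim for all integers $t$. If $\Delta(\pi)<t\sigma$ and at least $t$ rounds remain, then Algorithm 1 outputs a good list in these rounds with probability at least $2^{-(C+1)Lt}$.

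For $t\le0$, the claim is vacuous because $\Delta\ge0$. Let $t\ge1$ and use induction. If the sample of the current round is good with probability at least $1/4$, we are done. Otherwise, $\hat a$ is accurate with probability at least $1/2$. Given such an estimate, Lemma 7 leads to $\Delta<(t-\kappa)\sigma$ with probability at least $2^{-CL\kappa}$, and at least $t-1\ge t-\kappa$ rounds remain. The success probability is therefore at least

$$\frac12\,\min_{\kappa\ge1}\ 2^{-CL\kappa}\,2^{-(C+1)L(t-\kappa)}\ge2^{-(C+1)Lt}.$$

This proves the claim. Since $\Delta(0)\le4rs<T\sigma$, one run outputs a good list with probability at least $2^{-(C+1)LT}$.

Fix a constant $C_0\ge2^{36}$ such that $(C+1)LT+1\le C_0rL^5$ for all $r$. Choose $r$ as the largest power of two with $C_0rL^5\le h$. If there is none, then $h$ is bounded by a constant and Theorem 2 suffices. Otherwise, $k\ge2^{36}rL^5$ as required, and

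$$L=O(\log h),\qquad r=\Omega(h/\log^5h),\qquad Ls=O\big(\sqrt{N/h}\,\log^{7/2}h\big). \tag{9}$$

Moreover, $2^h$ independent runs produce a good list with probability at least $1-e^{-2}>2/3$.

It remains to arrange (N1) and (N2). Let $\delta:=\varepsilon/(100Ls)$. We try $v=\delta,2\delta,4\delta,\dots$, ending with the first value above a trivial upper bound on $\operatorname{opt}$. These are polynomially many values, and one of them satisfies $\operatorname{opt}\le v\le2\operatorname{opt}+\delta$.

For each $v$, divide $U$ and $b$ by $4kv$. Estimate every scaled $\gamma_j$ from above with error at most $1/2$, and fix all variables with an estimate above $1$ to zero. If solutions remain, then (N1) holds, and we run Algorithm 1 independently $2^h$ times. The running time bound does not depend on (N2).

For the correct $v$, let $y$ be as in Lemma 1. After scaling, $\gamma_j\le1/2$ on the support of $y$, so $y$ stays feasible. The point $Y:=ky$ then satisfies (N2). In the original scale, a good list has value at most

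$$4kv\cdot\frac{24Ls}k\le192Ls\operatorname{opt}+96Ls\,\delta.$$

We return a list that is best among all outputs up to $\delta$. The theorem follows from (9). □

Choosing $h=\min\{k,\lfloor\log n\rfloor\}$ makes the running time oracle-polynomial. Define

$$\rho^*(n,k):=\min\left\{\frac Nk,\ \sqrt{\frac N{\min\{k,\log n\}}}\right\}.$$

Taking the better of the lists from Theorems 2 and 3, we obtain

**Corollary 1** *For all $1\le k\le N$, Problem (M³) admits a randomized oracle-polynomial algorithm with ratio $O(\rho^*(n,k)(\log\log n)^4)$ in the sense of (1).*

If all scenarios are nonnegative and $b=0$, it suffices to have an oracle for (M) with nonnegative costs, as is available for shortest paths. To see this, replace $X$ by the set of all binary vectors $x'$ with $x'\ge x$ for some $x\in X$. This does not change $\operatorname{opt}$. To minimize $c$ over the new set, minimize $c^+$ over $X$ and then set all variables of negative cost to one. From any such $x'$, a solution $x\le x'$ is recovered by minimizing $(\mathbf 1-x')^\top x$ over $X$.

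## 4 Lower bounds for arbitrary $k$

We now show that $\rho^*(n,k)$ cannot be improved by more than a constant factor. The bounds count only calls to the oracle for $U$. They hold even if the algorithm knows $X$ and has unlimited computing time, but they say nothing about explicitly described uncertainty sets. In this section $c_0=0$, and we omit the appended coordinate.

**Theorem 4** *Fix $n$ and $1\le k\le N$, and let $b=0$, $M=n$ and $\varepsilon=N^{-2}$. Assume that a randomized algorithm has ratio $\rho$ and makes at most $Q$ calls to the oracle for $U$, on all instances in which $U\subseteq[0,1]^n$ is a polytope with an exact oracle.*

*(a) For every $\delta\in(0,1]$, with $t_0:=\delta^{-1}\sqrt{3n\ln(4(Q+k))}$, we have*

$$\rho\ge\Big(1-\frac1N\Big)\frac n{(1+\delta)(k+t_0)}.$$

*(b) For every integer $\beta\ge1$ and every prime $q$ with $kq^2\le n$ and $q^{\beta+1}\ge4(Q+k)$, we have*

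$$\rho\ge\Big(1-\frac1N\Big)\frac q\beta.$$

In both parts, we delete scenarios that the algorithm is unlikely to see.

**Lemma 8** *Let $V\subseteq\{0,1\}^n$, $\tau\ge1/N$ and $\tau'>0$. Let $V'$ be a random non-empty subset of $V$. Assume the following.*

1. *For every list of $k$ solutions, some convex combination of at most $k$ elements of $V$ gives each member a cost of at least $\tau$.*
2. *Every $c\in V$ satisfies $\Pr[c\notin V']\le1/(4(Q+k))$.*
3. *For every outcome $V'$, the instance with $U=\operatorname{conv}(V')$ has $\operatorname{opt}\le\tau'$.*

*Then the algorithm in Theorem 4 has $\rho\ge(1-1/N)\,\tau/\tau'$.*

*Proof* Let each oracle return the lexicographically first optimal vertex. Fix the random bits of the algorithm and run it on $\operatorname{conv}(V)$. Consider the oracle answers together with the elements of $V$ that the first assumption provides for the output. These are at most $Q+k$ vectors, so all of them belong to $V'$ with probability at least $3/4$. In that case, the run on $\operatorname{conv}(V')$ is identical, and its output has value at least $\tau$.

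By averaging, there is an outcome $V'$ on which the randomized algorithm returns a value of at least $\tau$ with probability at least $3/4$. Since (1) holds with probability at least $2/3$, we obtain $\tau\le\rho\tau'+\varepsilon$. Finally, $\varepsilon\le\tau/N$. □

*Proof (of Theorem 4)* For (a), let $t:=k\lceil t_0/k\rceil$, so that $t_0\le t\le t_0+k$. We may assume $t\le n$, as the bound is trivial otherwise. Let $X$ consist of all binary vectors with $t/k$ ones, and let $V$ consist of all those with $t$ ones. The supports of any $k$ solutions are covered by one element of $V$. So we can take $\tau=t/k$.

Choose a $t$-element set $I\subseteq\{1,\dots,n\}$ uniformly at random and put

$$V':=\{c\in V\mid c(I)\le(1+\delta)t^2/n\}.$$

This set is non-empty, because the average of $c(I)$ over $V$ is $t^2/n$. For fixed $c$, the variable $c(I)$ is hypergeometric with the same mean. The Chernoff bound also holds for sampling without replacement [11], and it yields

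$$\Pr[c\notin V']\le\exp\Big(-\frac{\delta^2t^2}{3n}\Big)\le\frac1{4(Q+k)}.$$

Partition $I$ into $k$ solutions. By (2), their value is at most $\tau':=(1+\delta)t^2/(nk)$. Lemma 8 now proves (a).

For (b), we may assume $\beta<q$. Identify $kq^2$ of the coordinates with $k$ disjoint copies of $\mathbb F_q^2$. Let $X=V$ consist of the incidence vectors of the graphs of all polynomials of degree at most $\beta$, each graph placed in a single copy. Every copy contains $q^{\beta+1}$ such vectors. Each vector has $q$ ones, and two distinct vectors have inner product at most $\beta$.

Used as a scenario, the mean of any list of $k$ solutions gives each member a cost of at least $\tau:=q/k$. Obtain $V'$ by deleting one uniformly chosen vector from each copy. Then $\Pr[c\notin V']=q^{-\beta-1}$ for all $c\in V$. The $k$ deleted vectors are still solutions, and their mean costs at most $\tau':=\beta/k$ under every element of $V'$. Lemma 8 proves (b). □

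**Corollary 2** *For $1\le k\le N$, every randomized oracle-polynomial algorithm for (M³) has ratio $\Omega(\rho^*(n,k))$, even for nonnegative costs and $b=0$. The implied constant depends only on the polynomial that bounds the number of oracle calls. If $k/\sqrt{n\log n}\to\infty$, the ratio is at least $(1-o(1))N/k$.*

*Proof* On the instances of Theorem 4, the number $Q$ is polynomial in $n$. Part (a) with $\delta=1$ gives

$$\rho=\Omega\big(\min\{n/k,\ \sqrt{n/\log n}\}\big),$$

which settles the case $k\ge\log n$.

For $k<\log n$ and large $n$, Bertrand's postulate provides a prime $q$ with $n^{1/3}\le\frac12\sqrt{n/k}\le q\le\sqrt{n/k}$. Part (b) then applies with a constant $\beta$ and gives $\rho=\Omega(\sqrt{n/k})$.

For the last statement, use part (a) with $\delta=(\sqrt{n\log n}/k)^{1/2}$. Then $\delta\to0$ and $t_0=o(k)$. □

Corollaries 1 and 2 determine the best ratio of randomized oracle-polynomial algorithms for every $k\le n+1$, up to a factor $O((\log\log n)^4)$. For fixed $k$ and for $k\ge\sqrt{n\log n}$, the deterministic algorithm of Theorem 2 is optimal up to a constant factor.
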